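# A Short Proof of the Null Limit of the Auto Hilbert–Schmidt Independence Criterion

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the main theorem of Li, Xu and Zhou (2026). It states that, for an i.i.d. sequence, the scaled sample auto Hilbert–Schmidt independence criteria (AutoHSIC) at finitely many lags converge jointly to independent weighted sums of centred chi-squared variables. We regard the statistic as a bilinear function of its two kernels. One orthogonality argument bounds this function uniformly in the sample size, which reduces the problem to kernels of rank one. For such kernels the statistic is asymptotically the square of a scaled sample cross-covariance, minus one. The proof uses no Hoeffding decomposition, no Mercer theorem and no infinite-dimensional central limit theorem. It applies to all symmetric square-integrable kernels and, in particular, replaces the original fourth-moment condition by a first-moment condition.

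## 1 Introduction

Portmanteau tests are a standard way to decide whether a time series is serially independent. For the test of Box and Pierce (1970), the null theory is brief: lagged products of centred independent variables are uncorrelated, so the sample autocorrelations are asymptotically independent and normal. Autocorrelations, however, can miss nonlinear dependence.

Distance and kernel measures address this weakness. Zhou (2012) introduced auto distance correlation, and Jiang, Gao and Shao (2024) studied its $\mathcal U$-centred covariance version in metric spaces. Li, Xu and Zhou (2026) applied the Hilbert–Schmidt independence criterion (HSIC) of Gretton et al. (2005) to the pairs $(X_t,X_{t-m})$. Their Theorem 3.1 gives the joint null limit of the resulting statistics and underlies their tests.

The existing proof is considerably longer than the one for autocorrelations, because it treats the statistic as a fourth-order U-statistic of overlapping pairs. It rests on five lemmas: a Hoeffding decomposition, a Mercer expansion, martingale and orthogonality properties of the eigenfunctions, a bias bound, and variance bounds for the third- and fourth-order components. The last three are taken from Jiang et al. (2024), and the last two rely on the theory of $m$-dependent U-statistics in Janson (2023).

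The closest alternative is the approach of Diz-Castro, Febrero-Bande and González-Manteiga (2026). They write the biased HSIC estimator as the squared norm of a cross-covariance operator and invoke a central limit theorem for dependent Hilbert-space-valued variables. This allows general weak dependence, for continuous positive-definite kernels whose diagonals have a moment of order greater than one. To reach the present theorem by that route, one must still pass to the $\mathcal U$-centred estimator, treat the lags jointly and identify the spectrum of a long-run covariance operator.

This paper instead reduces the theorem to the Box–Pierce calculation, in three steps. First, we bound the whole statistic by the product of the $L^2$ norms of its two centred kernels. Second, we evaluate it for two kernels of rank one. Third, we expand each kernel separately and apply the scalar central limit theorem. The order of the steps is what saves work. For general kernels, the terms created by centring need only be bounded, which takes one use of the Cauchy–Schwarz inequality. Their negligibility is needed only in rank one, where they are explicit products of sums.

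Several ingredients are known. The algebra of $\mathcal U$-centring is due to Székely and Rizzo (2014), and the three-term formula for unbiased HSIC appears in Song et al. (2012). Spectral truncation is the classical method for degenerate U-statistics (Gregory, 1977; Serfling, 1980, Section 5.5.2). Jiang et al. (2024) and Li et al. (2026) use it, together with orthogonality of lagged terms, for the leading Hoeffding component. The product form of the eigenvalues appears in Lyons (2013).

Section 2 defines the statistic, Section 3 states the theorem and Section 4 gives closing comments. The complete proof is in the supplementary material below.

## 2 HSIC and AutoHSIC

Throughout, $\{X_t\}$ takes values in a measurable space $\mathcal X$ and has marginal distribution $P$, and $X,X'$ are independent with law $P$. We write $P^2=P\times P$, $\|\cdot\|$ for the norm of $L^2(P^2)$, and $(\phi\otimes\psi)(x,y)=\phi(x)\psi(y)$.

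### 2.1 The Centred Kernels

Let $k$ and $l$ be symmetric, measurable, $P^2$-integrable functions on $\mathcal X^2$. Put

$$
d_k(x,x')=k(x,x')-\mathbb E k(x,X)-\mathbb E k(x',X)+\mathbb E k(X,X'),
$$

and define $d_l$ in the same way. For $z=(x,y)$ and $z'=(x',y')$, let

$$
\mathcal K(z,z')=d_k(x,x')\,d_l(y,y').
$$

The population AutoHSIC at lag $m\ge1$ is the mean of $\mathcal K$ at two independent copies of $(X_t,X_{t-m})$.

### 2.2 The Sample AutoHSIC

Given $X_1,\dots,X_T$ and a lag $m\geq 1$, set $n=T-m$ and assume $n\ge4$. Unless stated otherwise, $i,j,t$ range over $\{m+1,\dots,T\}$. For symmetric arrays $C=(C_{ij})_{i\ne j}$ and $D=(D_{ij})_{i\ne j}$, write

$$
C_{i\cdot}=\sum_{j\ne i}C_{ij},\qquad C_{\cdot\cdot}=\sum_iC_{i\cdot},\qquad \langle C,D\rangle=\sum_{i\ne j}C_{ij}D_{ij}.
$$

The $\mathcal U$-centring of $C$ is the array

$$
\widetilde C_{ij}=C_{ij}-\frac{C_{i\cdot}+C_{j\cdot}}{n-2}+\frac{C_{\cdot\cdot}}{(n-1)(n-2)}.\tag{1}
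$$

Let $a$ and $b$ be the $\mathcal U$-centrings of the arrays $k(X_i,X_j)$ and $l(X_{i-m},X_{j-m})$. The sample AutoHSIC is

$$
V_{T,m}=\frac{\langle a,b\rangle}{n(n-3)}.\tag{2}
$$

**Remark 2.1 (Diagonal terms).** The statistic (2) is the usual unbiased HSIC formula applied to the lagged pairs. It equals the fourth-order U-statistic analysed by Li et al. (2026); see Song et al. (2012). Their displayed centring formula, read literally, also includes the diagonal entry in each row sum. Section A.2 shows that, under their assumptions, this variant has the same limit.

## 3 Test Statistics and Asymptotic Theory

The null hypothesis $H_0$ is that $\{X_t\}$ is i.i.d. It is tested by the single-lag statistics $V_{T,m}$ or by the portmanteau statistic $P_{T,M}=\sum_{m=1}^MV_{T,m}$. One condition on the kernels suffices.

**Assumption 3.1.** $\mathbb E k^2(X,X')<\infty$ and $\mathbb E l^2(X,X')<\infty$.

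Li et al. (2026) take $k$ and $l$ to be positive definite, with $\mathbb E k^4(X,X)<\infty$ and $\mathbb E l^4(X,X)<\infty$. A positive-definite kernel satisfies $k^2(x,x')\le k(x,x)k(x',x')$, and hence

$$
\mathbb E k^2(X,X')\le\{\mathbb E k(X,X)\}^2.
$$

Their conditions therefore imply Assumption 3.1, even with first moments in place of fourth moments. The next result thus contains their Theorem 3.1.

**Theorem 3.1.** *Let $H_0$ and Assumption 3.1 hold. Let $\{\lambda_\ell\}$ be the non-zero eigenvalues, counted with multiplicity, of the integral operator with kernel $\mathcal K$ on $L^2(P^2)$. For every fixed $M\ge1$, as $T\to\infty$,*

$$
T(V_{T,1},\dots,V_{T,M})^\top\xrightarrow{\mathrm d}(\xi_1,\dots,\xi_M)^\top,
\qquad
\xi_m=\sum_\ell\lambda_\ell(G_{\ell,m}^2-1),
$$

*where the $G_{\ell,m}$ are independent standard normal variables and the series converge in $L^2$.*

Under $H_0$ the pair $(X_t,X_{t-m})$ has law $P^2$, so these are the eigenvalues in the original statement. Summing the coordinates gives the limit of the portmanteau statistic.

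**Corollary 3.1.** *Under the conditions of Theorem 3.1, $TP_{T,M}\xrightarrow{\mathrm d}\xi_1+\dots+\xi_M$.*

**Remark 3.1 (Auto distance covariance).** Let $(\mathcal X,\rho)$ be a separable metric space with $\mathbb E\rho(X,o)<\infty$ for some point $o$, and take

$$
k(x,x')=l(x,x')=\rho(x,o)+\rho(x',o)-\rho(x,x').
$$

The triangle inequality gives $0\le k(x,x')\le2\min\{\rho(x,o),\rho(x',o)\}$. Hence $k^2(x,x')\le4\rho(x,o)\rho(x',o)$, and Assumption 3.1 holds; compare Janson (2019, Lemma 3.3). Since (1) removes the first two terms of $k$, the statistic (2) is the sample auto distance covariance. Theorem 3.1 of Jiang et al. (2024) follows, again with a first moment in place of a fourth.

## 4 Conclusion

The null limit of AutoHSIC comes from the same orthogonality as the null limit of sample autocorrelations. A uniform bilinear bound carries the classical calculation from rank-one kernels to all square-integrable ones. Neither positive definiteness nor continuity of the kernels plays a part. The separate results of Li et al. (2026) on fixed alternatives, the bootstrap and fitted residuals are not treated here.

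## Supplementary Material

Section A.1 proves Theorem 3.1, and Section A.2 verifies Remark 2.1.

## A Proofs

Besides elementary facts about weak convergence and the i.i.d. law of large numbers, we use two textbook results.

- **Spectral theorem** (Reed and Simon, 1980, Chapter VI). A symmetric $f\in L^2(P^2)$ has an expansion $f=\sum_r\alpha_r\,\phi_r\otimes\phi_r$ converging in $L^2(P^2)$. Here the $\alpha_r$ are the non-zero eigenvalues of its integral operator, the $\phi_r$ are orthonormal eigenfunctions, and $\sum_r\alpha_r^2=\|f\|^2$. The sum may be finite or empty.
- **Central limit theorem** (Brockwell and Davis, 1991, Theorem 6.4.2). Let $\{W_t\}$ be a real, strictly stationary, $M$-dependent sequence with mean zero and finite variance. If $\sigma^2=\sum_{|h|\le M}\mathbb E(W_tW_{t+h})>0$, then $N^{-1/2}\sum_{t=1}^NW_t\xrightarrow{\mathrm d}\mathcal N(0,\sigma^2)$.

### A.1 Proof of Theorem 3.1

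We work under $H_0$. Let $\mathcal D$ be the space of symmetric $f\in L^2(P^2)$ with $\mathbb E f(x,X)=0$ for almost every $x$. By Assumption 3.1, it contains $d_k$ and $d_l$. For $f,g\in\mathcal D$, put $A_{ij}=f(X_i,X_j)$ and $B_{ij}=g(X_{i-m},X_{j-m})$, and define

$$
S_{T,m}(f,g)=\frac{\langle\widetilde A,B\rangle}{n}
=\frac{\langle A,B\rangle}{n}-\frac{2\sum_iA_{i\cdot}B_{i\cdot}}{n(n-2)}+\frac{A_{\cdot\cdot}B_{\cdot\cdot}}{n(n-1)(n-2)}
=:J_1-J_2+J_3.
$$

This quantity is bilinear in $(f,g)$.

Summing (1) over $j\ne i$ shows that a $\mathcal U$-centred array has zero row sums. It is therefore orthogonal to every array of the form $(c_i+c_j)$. When $(f,g)=(d_k,d_l)$, both $a-\widetilde A$ and $b-B$ have this form, so $\langle a,b\rangle=\langle\widetilde A,b\rangle=\langle\widetilde A,B\rangle$. That is,

$$
(n-3)V_{T,m}=S_{T,m}(d_k,d_l).\tag{3}
$$

Call a square-integrable function of $(X_t)_{t\in I}$ *degenerate on* the finite set $I$ if integrating out any one of these variables gives zero. Then

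$$
\text{functions degenerate on different sets are orthogonal.}\tag{4}
$$

To see this, integrate their product first over a variable whose index lies in only one of the two sets.

**Lemma A.1 (Uniform bound).** *For all $f,g\in\mathcal D$, $m\ge1$ and $n\ge4$,*

$$
\mathbb E|S_{T,m}(f,g)|\le8\,\|f\|\,\|g\|.
$$

*Proof.* By homogeneity, assume $\|f\|=\|g\|=1$. Since $A_{ij}$ is degenerate on $\{i,j\}$, (4) gives $\mathbb EA_{i\cdot}^2=n-1$ and $\mathbb EA_{\cdot\cdot}^2=2n(n-1)$. The same holds for $B$. By the Cauchy–Schwarz inequality,

$$
\mathbb E|J_2|\le\frac{2(n-1)}{n-2}\le3,\qquad \mathbb E|J_3|\le\frac2{n-2}\le1.\tag{5}
$$

Now consider $J_1=2n^{-1}\sum_{i<j}A_{ij}B_{ij}$. At most $n$ terms have $j=i+m$, and each satisfies $\mathbb E|A_{ij}B_{ij}|\le1$.

In every other term the indices $i-m,\ i,\ j-m,\ j$ are distinct. Such a term has second moment one and is degenerate on the set of these four indices. The set determines $(i,j)$, because its minimum is $i-m$ and its maximum is $j$. By (4), these terms are orthonormal. There are fewer than $n^2$ of them, so their sum has $L^2$ norm at most $n$. Thus $\mathbb E|J_1|\le2n^{-1}(n+n)=4$. ∎

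**Lemma A.2 (Rank-one kernels).** *Let $\phi,\psi\in L^2(P)$ have mean zero and variance one. For fixed $m\ge1$, as $T\to\infty$,*

$$
S_{T,m}(\phi\otimes\phi,\psi\otimes\psi)=\Big\{\frac1{\sqrt n}\sum_t\phi(X_t)\psi(X_{t-m})\Big\}^2-1+o_p(1).
$$

*Proof.* Write $u_t=\phi(X_t)$ and $v_t=\psi(X_{t-m})$. For each $t$, the variables $u_t$ and $v_t$ are independent. We have

$$
J_1=\Big(\frac1{\sqrt n}\sum_tu_tv_t\Big)^2-\frac1n\sum_tu_t^2v_t^2.
$$

The last average tends to one by the law of large numbers, since its terms are i.i.d. along each residue class modulo $m+1$. By (5), $J_3=o_p(1)$.

For $J_2$, put $\Sigma_u=\sum_tu_t$ and $\Sigma_v=\sum_tv_t$. Then $A_{i\cdot}=u_i(\Sigma_u-u_i)$ and $B_{i\cdot}=v_i(\Sigma_v-v_i)$, so

$$
\sum_iA_{i\cdot}B_{i\cdot}=\Sigma_u\Sigma_v\sum_iu_iv_i-\Sigma_u\sum_iu_iv_i^2-\Sigma_v\sum_iu_i^2v_i+\sum_iu_i^2v_i^2.
$$

By (4), each of $\Sigma_u$, $\Sigma_v$ and $\sum_iu_iv_i$ has second moment $n$. The other three sums on the right have $L^1$ norm at most $n$, by the independence of $u_i$ and $v_i$. The right-hand side is therefore $O_p(n^{3/2})$, and $J_2=O_p(n^{-1/2})$. ∎

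**Proof of Theorem 3.1.** We expand the two kernels, find the limit for truncated expansions and then remove the truncation.

*(a) Expansion.* By the spectral theorem,

$$
d_k=\sum_r\alpha_r\,\phi_r\otimes\phi_r,\qquad d_l=\sum_s\beta_s\,\psi_s\otimes\psi_s.
$$

Both integral operators are self-adjoint and annihilate constants, so all $\phi_r$ and $\psi_s$ have mean zero. The functions $\Phi_{rs}=\phi_r\otimes\psi_s$ are orthonormal in $L^2(P^2)$, and

$$
\mathcal K=\sum_{r,s}\alpha_r\beta_s\,\Phi_{rs}\otimes\Phi_{rs}\quad\text{in }L^2(P^2\times P^2).
$$

Hence the $\lambda_\ell$ are exactly the products $\alpha_r\beta_s$. These are square-summable, so the series for $\xi_m$ converges in $L^2$ in any order. After relabelling, $\xi_m=\sum_{r,s}\alpha_r\beta_s(G_{rs,m}^2-1)$.

Let $f_L$, $g_L$ and $\xi_m^{(L)}$ denote the series for $d_k$, $d_l$ and $\xi_m$ restricted to $r,s\le L$.

*(b) Finite rank.* The variables $\phi_r(X_t)\psi_s(X_{t-m})$, indexed by $(r,s,m,t)$, are orthonormal. For different pairs $(m,t)$ this follows from (4), and for equal pairs from the orthonormality of the $\Phi_{rs}$. For constants $c_{rs,m}$, the sequence

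$$
W_t=\sum_{r,s\le L}\sum_{m=1}^Mc_{rs,m}\,\phi_r(X_t)\psi_s(X_{t-m}),\qquad t>M,
$$

is thus uncorrelated, with mean zero and variance $\sum c_{rs,m}^2$. It is also strictly stationary and $M$-dependent. The finitely many terms with $t\le M$ are negligible and $n/T\to1$, so the central limit theorem and the Cramér–Wold device give

$$
\Big(\frac1{\sqrt n}\sum_t\phi_r(X_t)\psi_s(X_{t-m})\Big)_{r,s\le L,\ m\le M}\xrightarrow{\mathrm d}(G_{rs,m})_{r,s\le L,\ m\le M}.
$$

By bilinearity, Lemma A.2 and the continuous mapping theorem, jointly in $m\le M$,

$$
S_{T,m}(f_L,g_L)=\sum_{r,s\le L}\alpha_r\beta_s\,S_{T,m}(\phi_r\otimes\phi_r,\psi_s\otimes\psi_s)\xrightarrow{\mathrm d}\xi_m^{(L)}.\tag{6}
$$

*(c) Removal of the truncation.* By bilinearity, Lemma A.1 and $\|f_L\|\le\|d_k\|$,

$$
\mathbb E|S_{T,m}(d_k,d_l)-S_{T,m}(f_L,g_L)|\le8\|d_k-f_L\|\,\|d_l\|+8\|d_k\|\,\|d_l-g_L\|=:\varepsilon_L,
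$$

uniformly in $T$. Let $F:\mathbb R^M\to\mathbb R$ be bounded and $1$-Lipschitz for the $\ell^1$ norm. By (6),

$$
\limsup_{T\to\infty}\Big|\mathbb EF\big((S_{T,m}(d_k,d_l))_{m\le M}\big)-\mathbb EF\big((\xi_m)_{m\le M}\big)\Big|
\le M\varepsilon_L+M\,\mathbb E|\xi_1-\xi_1^{(L)}|.
$$

The right-hand side tends to zero as $L\to\infty$. Hence $(S_{T,m}(d_k,d_l))_{m\le M}\xrightarrow{\mathrm d}(\xi_m)_{m\le M}$. The theorem follows from (3), since $T/(n-3)\to1$. ∎

### A.2 Proof of Remark 2.1

Suppose that $p_i=k(X_i,X_i)$ and $q_i=l(X_{i-m},X_{i-m})$ are integrable, as they are in Li et al. (2026). Including the diagonal in the row sums subtracts $(p_i+p_j)/(n-2)$ from $a_{ij}$ and $(q_i+q_j)/(n-2)$ from $b_{ij}$. Because $a$ and $b$ have zero row sums, $\langle a,b\rangle$ changes by

$$
\frac{\sum_{i\ne j}(p_i+p_j)(q_i+q_j)}{(n-2)^2}
=\frac{2\sum_ip_iq_i}{n-2}+\frac{2(\sum_ip_i)(\sum_iq_i)}{(n-2)^2}.
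$$

Since $p_i$ and $q_i$ are independent, each of the three sums on the right has $L^1$ norm $O(n)$, and the change is $O_p(1)$. By (2), $TV_{T,m}$ changes by $O_p(T^{-1})$, which does not affect the limit. ∎
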